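\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\bA}{\mathbf A}
\newcommand{\m}{\mathsf m}
\newcommand{\e}{\mathsf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\avg}{avg}

\title{Global Convergence of Deterministic Policy Gradient in\\ Time-Inconsistent Problems with Controlled Diffusion}
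\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Huang and Yu proposed to learn equilibria of time-inconsistent control problems by alternating deterministic policy gradient steps with fixed-point updates of auxiliary functions. Convergence of this alternation was left open. We prove that its function-space form converges geometrically from every H\"older continuous initial policy, provided the diffusion is uniformly elliptic and the extended Hamilton--Jacobi--Bellman system has a classical solution with a strict maximizer. The whole diffusion matrix may be controlled, and the dimension and horizon are arbitrary. The reward may depend simultaneously on the initial time, the initial state and a nonlinear function of the terminal mean. One actor step per critic step suffices, and both may be inexact. The actor takes a projected gradient step in affine--concave models and a nearly greedy step in general ones. The correction to the running reward is clipped at a level that may tend to infinity; non-exponential discounting and mean--variance criteria need no clipping. An example shows that a finite-dimensional parametrization can be repelled from the equilibrium even when it contains it.
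\end{abstract}

\section{Introduction}
A decision maker whose criterion changes with time or with the state cannot rely on dynamic programming, because she will not want to follow tomorrow the plan she makes today. Non-exponential discounting, state-dependent preferences and the mean--variance criterion all have this effect. Since Strotz \cite{S}, the usual remedy has been to seek a policy from which none of her successive selves wishes to deviate. In continuous time, such policies are described by the equilibrium Hamilton--Jacobi--Bellman (HJB) equation of Yong \cite{Y} and the extended HJB system of Bj\"ork, Khapko and Murgoci \cite{BKM17,BKM21}.

Guo, Huang and Yu \cite{GHY} turned this system into a learning algorithm, called DPG-FPI. Two auxiliary functions $(f,g)$ determine a correction to the running reward. The actor takes a deterministic policy gradient (DPG) step \cite{CGZ} in the corrected problem, which is time-consistent, and the critic then updates $(f,g)$ by fixed-point iteration (FPI). Their Theorem 4.2 gives convergence of an inner iteration, assuming that the policy has three uniformly bounded spatial derivatives and is Lipschitz in $(f,g)$. It does not say whether the alternation reaches an equilibrium, and \cite{Z} records this as open. Controlled diffusion is the case of main interest, since it is one of the reasons given in \cite{GHY} for using deterministic policies. There are three obstacles.

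\begin{itemize}
\item \textbf{Absence of policy improvement.} The objective of the actor changes after every step, and the value need not increase. For mean--variance selection, \cite{DDJ} proved convergence of policy iteration from near the equilibrium. Global results for general criteria are due to \cite{HYZ} for policy iteration and \cite{Z} for a model-free scheme. Both use entropy regularization and an uncontrolled diffusion coefficient.

\item \textbf{Loss of regularity.} When the diffusion is controlled, the new policy depends on the Hessian of the current value, and Schauder bounds deteriorate at each step. Even time-consistent results have used additional structure, such as a scalar state \cite{MWZ}, weak control of the diffusion \cite{TWZ}, regularity assumed along the flow \cite{ZL}, or entropy regularization \cite{Prox}. For rewards depending only on the initial time, L\"u, Ma and Wang \cite{LMW} construct the equilibrium by solving a full Bellman equation in each round, which restores regularity. A gradient step has no such effect, and their reduction does not cover dependence on the initial state \cite[Remark 3.1]{LMW}.

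\item \textbf{Distribution mismatch.} Diffusions with different volatilities need not have equivalent laws, and ellipticity alone does not bound the ratio of their occupation densities. Stability estimates such as \cite{KKM} require H\"older bounds on both diffusions. This matters especially under time inconsistency, because the correction contains spatial gradients of $(f,g)$, and the natural estimate controls them only along the current policy.
\end{itemize}

\textbf{Our work.}\quad We prove global geometric convergence, with controlled diffusion in every dimension and all three sources of time inconsistency. Let $c[\mu]$ be the correction generated by a policy $\mu$, and let $q^{\mu,c}$ be the advantage rate of $\mu$ under a correction $c$. The basic scheme is
\begin{equation}\label{eq:basic}
\mu_{k+1}=\operatorname{Proj}_{\cA}\big(\mu_k+\eta\,\partial_aq^{\mu_k,c_k}(\cdot,\mu_k)\big),\qquad
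c_{k+1}=(1-\tau)c_k+\tau\,\Pi_{K_k}c[\mu_{k+1}],
\end{equation}
where $\Pi_K$ clips at level $K$. In affine--concave models, \eqref{eq:basic} converges geometrically to the equilibrium as soon as a classical one exists (Corollary \ref{cor:dpg}). No relation between $\eta$ and $\tau$ is needed. Theorem \ref{thm:main} covers general coefficients and inexact steps. It needs no smallness of the horizon or of the time inconsistency, no entropy regularization, and no uniform regularity of the iterates.

The proof measures errors with occupation measures weighted by $\exp(\beta t)$. We compare these measures up to additive errors proportional to the squared distance from equilibrium, with constants independent of $\beta$ and of the regularity of the policy. It follows that the actor removes a fixed fraction of the error and reacts only quadratically to a wrong correction. The error returned by the critic carries a factor $\beta^{-\vartheta}$, so a large $\beta$ closes the loop. The weight appears only in the analysis. It plays the role of the backward induction in \cite{HYZ,GHY}.

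The result has definite limits. Existence of the equilibrium is a hypothesis, verified for two classes of models in Section \ref{sec:app}. Approximation and sampling enter through error terms, and we do not analyze the stochastic approximation used to train the critic. Some condition on the approximation is necessary, as Example \ref{ex:param} shows. The two numerical examples in \cite{GHY} are degenerate and fall outside our assumptions.

Section \ref{sec:model} sets up the problem, and Section \ref{sec:occ} compares occupation measures. Sections \ref{sec:actor} and \ref{sec:critic} analyze the actor and the critic. Section \ref{sec:main} proves convergence, and Section \ref{sec:app} gives applications.

\paragraph{Notations.} Let $D=[0,T]\times\R^n$, $z=(t,x)$, $\langle x\rangle=(1+|x|^2)^{1/2}$, $A:B=\operatorname{Tr}(A^\top B)$ and $\theta=1/(n+1)$. The space $\cH$ consists of the bounded, uniformly H\"older continuous functions on $D$; the exponent may depend on the function. We write $u\in\cH^2$ if $\partial_tu,\partial_xu,\partial_{xx}u\in\cH$. For a function $h(z,a)$ and a policy $\mu$, $h(\mu)$ is the function $z\mapsto h(z,\mu(z))$. Errors are measured in the uniformly local norm
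\[
\|h\|_*=\sup_{x_0\in\R^n}\int_0^T\!\!\int_{|x-x_0|<1}|h(t,x)|\,dx\,dt .
\]

\section{Problem Formulations}\label{sec:model}
\subsection{The Time-Inconsistent Problem}
Let $\cA\subset\R^d$ be compact and convex, and let $\bA$ be the set of $\cA$-valued functions in $\cH$. A policy $\mu\in\bA$ generates the state
\[
dX_u=b(u,X_u,\mu(u,X_u))\,du+\sigma(u,X_u,\mu(u,X_u))\,dW_u .
\]
Put $\Sigma=\sigma\sigma^\top$ and $\cL^a=\partial_t+b(z,a)\cdot\partial_x+\frac12\Sigma(z,a):\partial_{xx}$, and write $\cL^\mu$ when $a=\mu(z)$. The auxiliary functions and the reward functional are
\begin{gather*}
f^\mu(t,x,s,y)=\E_{t,x}\Big[\int_t^Tr(s,y,u,X_u,\mu(u,X_u))\,du+F(s,y,X_T)\Big],\qquad g^\mu(t,x)=\E_{t,x}[X_T],\\
J(t,x;\mu)=f^\mu(t,x,t,x)+G(x,g^\mu(t,x)).
\end{gather*}
Here $(s,y)\in D$ labels the self who evaluates the reward, and $G=G(y,w)$.

\begin{assumption}\label{ass:data}
\begin{itemize}
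\item[(i)] The functions $b$, $\Sigma$, $r$ and each derivative of $r$ in $(s,y)$ are bounded, H\"older in $z$ and Lipschitz in $a$, uniformly in the other variables. For some $\Lambda\ge1$, $|b|\le\Lambda$ and $\Lambda^{-1}I_n\le\Sigma\le\Lambda I_n$.
\item[(ii)] For some $\alpha_0>0$, each derivative of $F$ in $(s,y)$ of order at least one is bounded in $C_b^{2+\alpha_0}(\R^n)$, uniformly in $(s,y)$.
\item[(iii)] The gradient $\partial_yG$ is bounded, the full Hessian $\partial^2G$ is bounded and Lipschitz, and $V_T(x):=F(T,x,x)+G(x,x)$ belongs to $\cH^2$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. The state equation then has a unique weak solution, which is strong Markov. By Schauder theory, $g^\mu-x$ and each derivative of $f^\mu$ in $(s,y)$ of order at least one are bounded and lie in $\cH^2$. The bounds are uniform in $(s,y)$ but depend on $\mu$.

\subsection{Two-Stage Formulation}
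The \emph{correction} generated by $\mu$ is $c[\mu]=(c^0[\mu],c^1[\mu],c^2[\mu])\in\cH$, where
\begin{equation}\label{eq:c}
\begin{gathered}
c^0[\mu]=\partial_sf^\mu,\qquad c^1[\mu]=\partial_yf^\mu+\partial_yG(x,g^\mu),\\
c^2[\mu]=\partial_{yy}f^\mu+\partial_{xy}f^\mu+(\partial_{xy}f^\mu)^\top+\binom{I_n}{\partial_xg^\mu}^{\!\top}\partial^2G(x,g^\mu)\binom{I_n}{\partial_xg^\mu},
\end{gathered}
\end{equation}
and the derivatives of $f^\mu$ are evaluated at $(s,y)=(t,x)$. For any triple $c\in\cH$ of this shape, put
\[
\tilde r^c(z,a)=r(z,z,a)-c^0(z)-b(z,a)\cdot c^1(z)-\tfrac12\Sigma(z,a):c^2(z).
\]
Let $V^{\mu,c}\in\cH^2$ solve $\cL^\mu V+\tilde r^c(\mu)=0$ with $V(T,\cdot)=V_T$. The advantage rate is
\[
q^{\mu,c}(z,a)=\cL^aV^{\mu,c}(z)+\tilde r^c(z,a),\qquad\text{so that }q^{\mu,c}(\mu)=0 .
\]
By the chain rule, $\tilde r^{c[\mu]}$ is the modified reward of \cite{GHY} associated with $(f^\mu,g^\mu)$, and $V^{\mu,c[\mu]}=J(\cdot;\mu)$. The extended HJB system says precisely that $q^{\mu,c[\mu]}\le0$ on $D\times\cA$. We call $\mu\in\bA$ a \emph{classical equilibrium} in this case; see \cite[Theorem 5.2]{BKM17} for the verification theorem.

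\begin{assumption}\label{ass:eq}
There are $\hat\mu\in\bA$ and $\lambda>0$ such that, with $\hat c=c[\hat\mu]$ and $\hat q=q^{\hat\mu,\hat c}$,
\[
\hat q(z,a)\le-\lambda|a-\hat\mu(z)|^2\qquad\text{on }D\times\cA .
\]
\end{assumption}

We assume this in Sections \ref{sec:occ}--\ref{sec:main}, and mark the objects associated with $\hat\mu$ by a hat. The constants $C,N\ge1$ and $\vartheta>0$ may change from line to line. They depend only on the data, on $\lambda$ and on $\hat\mu$. They never depend on the regularity of any other policy.

\section{Comparing Policies via Occupation Measures}\label{sec:occ}
Extend the coefficients of $\hat\cL$ to $\R^{1+n}$ by freezing them at $t=0$ and $t=T$. Let $\mathbb L$ be the class of operators $\cL=\partial_t+b'\cdot\partial_x+\frac12\Sigma':\partial_{xx}$ that equal $\hat\cL$ outside $D$ and satisfy, on $D$,
\[
b',\Sigma'\in\cH,\qquad |b'|\le2\Lambda,\qquad(2\Lambda)^{-1}I_n\le\Sigma'\le2\Lambda I_n .
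\]
We regard $\cL^\mu$ as an element of $\mathbb L$. Integrands defined on $D$ are extended by zero. Fix $x_0\in\R^n$ and $\beta\ge\beta_0$, where $\beta_0\ge1$ is a large constant. With $X$ the diffusion generated by $\cL$, define
\begin{gather*}
\nu(dz)=\omega(z)\,dz,\qquad\omega(t,x)=\exp(\beta t-\langle x-x_0\rangle),\\
\cP h(t,x)=\E_{t,x}\int_t^\infty h(u,X_u)\,du,\qquad\m(h)=\m_{\cL}(h)=\beta\,\nu(\cP h).
\end{gather*}
Both $\nu(D)$ and $\m(D)$ are at most $C\exp(\beta T)$. We also set
\[
\e_{\cL}=|b'-\hat b|+|\Sigma'-\hat\Sigma|,\qquad\delta_{\cL}=\nu(\e_{\cL}^2),\qquad[h]=\nu(h+h^{n+2}).
\]
All constants are independent of $\beta$, $x_0$ and $\cL$ unless marked otherwise.

Suppose $U\in\cH^2$ and $U(T,\cdot)=0$. By It\^o's formula, $\cP(\cL U)$ equals $-U$ on $D$ and $-\E_{t,x}[U(0,X_0)]$ for $t<0$. Since $\cL=\hat\cL$ before time $0$,
\begin{equation}\label{eq:inv}
\m_{\cL}(\cL U)\ \text{ does not depend on }\cL\in\mathbb L .
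\end{equation}
This is our form of the performance difference identity \cite{KL}.

A \emph{cube} of side $R$ is a translate $Q$ of $[0,R^2)\times[0,R)^n$. We write $Q^\pm=Q\pm(2R^2,0)$, and $\avg_Q$ is the Lebesgue average. Distances and balls refer to the metric $\max(|t-t'|^{1/2},|x-x'|_\infty)$. \emph{Dyadic} cubes belong to the standard grids of side $2^{-j}R_0$, $j\ge0$, where $R_0=\beta^{-1/2}$. Those of side $R_0$ are \emph{top} cubes. We use four classical facts. In the first two, $\cL\in\mathbb L$ and $Q$ has side $R\le1$.
\begin{itemize}
\item[(F1)] For $h\ge0$, $\cP(h\one_Q)\le CR^2(\avg_Qh^{n+1})^\theta$ on $\overline Q$ (Krylov's estimate \cite[Chapter 2]{K80}).
\item[(F2)] If $E\subset Q^+$ and $|E|\ge\gamma|Q|$, then $\cP\one_E\ge C^{-1}\gamma^NR^2$ on $\overline Q$ (the Krylov--Safonov bound for the time spent in a set; see \cite{K12}).
\item[(F3)] The transition density of $\hat\cL$ has two-sided Gaussian bounds over time intervals of length at most one \cite{MPZ}.
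\item[(F4)] Let $1<p<\infty$, and let $\mathcal M$ differ from $\hat\cL$ by lower-order terms with bounded coefficients. For all large $\beta'$ and $u\in W^{1,2}_p(\R^{1+n})$,
$\|u\|_p+\|\partial_xu\|_p+\|\partial_{xx}u\|_p\le C_p\|(\mathcal M-\beta')u\|_p$, with $C_p$ independent of $\beta'$ \cite[Chapter 5]{K08}.
\end{itemize}
Part (i) of the next lemma is a reverse H\"older inequality of the type found by Fabes and Stroock \cite{FS}.

\begin{lemma}\label{lem:basic}
Let $\cL\in\mathbb L$.
\begin{itemize}
\item[(i)] For $Q$ and $E$ as in (F2) and $h\ge0$, $\m(h\one_Q)\le C\gamma^{-N}(\avg_Qh^{n+1})^\theta\,\m(E)$.
\item[(ii)] For top cubes, $C^{-1}\nu(Q)\le\m(Q)\le C\nu(Q)$.
\item[(iii)] $C^{-1}\nu\le\hat\m\le C\nu$.
\item[(iv)] Let $h$ be bounded and vanish outside a bounded time interval. Put $\cT h=|\partial_x\hat\cP h|+|\partial_{xx}\hat\cP h|$. Then $\nu((\cT h)^p)\le C\nu(|h|^p)$ for $p\in\{2,n+1,2n+4\}$, and
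\[
|\m(h)-\hat\m(h)|\le\m(\e_{\cL}\,\cT h).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (F1) and (F2), $\cP(h\one_Q)\le C\gamma^{-N}(\avg_Qh^{n+1})^\theta\,\cP\one_E$ on $\overline Q$. The strong Markov property at the first entrance into $\overline Q$ extends this to $\R^{1+n}$. Integrate against $\beta\nu$.

(ii) By (F2), $\cP\one_Q\ge(C\beta)^{-1}$ on $Q^-$, which gives the lower bound. For the upper bound, let $(t_1,x_1)$ lie on the latest face of $Q$ and put
\[
w=\exp\big(\tfrac\beta2(t_1-t)-\varsigma\langle\sqrt\beta(x-x_1)\rangle\big).
\]
For a small constant $\varsigma>0$ we have $\cL w\le-\beta w/4$. Hence $\cP\one_Q\le C\beta^{-1}w\one_{\{t<t_1\}}$. If $\beta\ge4\varsigma^{-2}$, integration gives $\m(Q)\le C\beta^{-1-n/2}\omega(t_1,x_1)\le C\nu(Q)$.

(iii) By (F3) and the Chapman--Kolmogorov equation, the density of $\hat\m$ lies between
\[
C^{-1}\omega\int_0^1\beta\exp(-\beta u)\,du\qquad\text{and}\qquad C\omega\int_0^\infty\beta\exp(Cu-\beta u)\,du .
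\]

(iv) The function $u=\hat\cP h$ is bounded, vanishes for large $t$, and solves $\hat\cL u=-h$ with uniform local $W^{1,2}_p$ bounds. Thus $\omega^{1/p}u\in W^{1,2}_p$, and $(\mathcal M-\beta/p)(\omega^{1/p}u)=-\omega^{1/p}h$ for an operator $\mathcal M$ as in (F4) that does not depend on $\beta$. This gives the $L^p$ bound. The It\^o--Krylov formula for $u$ along the $\cL$-diffusion gives $|\cP h-u|\le\cP|(\cL-\hat\cL)u|\le\cP(\e_{\cL}\cT h)$.
\end{proof}

The next proposition replaces a bound on density ratios. Its proof uses Calder\'on--Zygmund coverings, in the spirit of the perturbation method of \cite{Caf}.

\begin{proposition}\label{prop:occ}
Let $\cL\in\mathbb L$, $\epsilon\in(0,1]$, and let $h$ be a Borel function on $D$. Then
\begin{align}
\m(h)&\le\epsilon\delta_{\cL}+C\epsilon^{-N}[h]&&\text{if }h\ge0,\label{eq:up}\\
\nu(h)&\le\epsilon\delta_{\cL}+C\epsilon^{-N}\m(h)&&\text{if }0\le h\le1,\label{eq:low}\\
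|\m(h)-\hat\m(h)|&\le\epsilon\delta_{\cL}+C\epsilon^{-N}\nu(h^2)&&\text{if }|h|\le1.\label{eq:quad}
\end{align}
\end{proposition}

\begin{proof}
We drop the subscript $\cL$. By Lemma \ref{lem:basic}(i)--(ii), $\m$ is absolutely continuous. For $h\ge0$, let $\Omega(h,\gamma)$ be the union of the open balls of radius at most $5R_0$ on which the Lebesgue average of $h$ exceeds $\gamma$. The weight $\omega$ varies by a bounded factor on balls of radius $25R_0$. Vitali's covering lemma therefore gives
\begin{equation}\label{eq:max}
\nu(\Omega(h,\gamma))\le C\gamma^{-1}\nu(h).
\end{equation}
Taking the supremum over Borel functions on $\R^{1+n}$, define
\[
\varphi(s)=s+\sup\{\m(h):0\le h\le1,\ \nu(h)\le s\}.
\]
This function is nondecreasing, and $\varphi(As)\le A\varphi(s)$ for $A\ge1$.

\emph{Step 1. We show that}
\begin{equation}\label{eq:decay}
\varphi(\gamma s)\le C\gamma^\theta\varphi(s),\qquad0<\gamma\le1.
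\end{equation}
Let $0\le h\le1$ and $\nu(h)\le\gamma s$, and put $\Omega=\Omega(h,\gamma)$. Then $\nu(\Omega)\le Cs$. Outside $\Omega$ we have $h\le\gamma$ a.e., so $\m(h\one_{\Omega^c})\le\gamma\varphi(s)$.

Partition $\Omega$ into the maximal dyadic cubes $Q_j$, of sides $R_j$, with $\operatorname{dist}(Q_j,\Omega^c)\ge4R_j$. If $Q_j$ is not a top cube, maximality places it in a ball of radius $10R_j\le5R_0$ centered in $\Omega^c$. Hence $\avg_{Q_j}h\le C\gamma$. Moreover, $2R_j\le\operatorname{dist}(\cdot,\Omega^c)\le12R_j$ on $Q_j^+$, so these shifted cubes lie in $\Omega$ and have bounded overlap. Since $h^{n+1}\le h$, Lemma \ref{lem:basic}(i) gives
\[
\sum_{\text{non-top}}\m(h\one_{Q_j})\le C\gamma^\theta\sum_{\text{non-top}}\m(Q_j^+)\le C\gamma^\theta\m(\Omega)\le C\gamma^\theta\varphi(s).
\]
For the top cubes, Lemma \ref{lem:basic}(i)--(ii) and H\"older's inequality give
\[
\sum_{\text{top}}\m(h\one_{Q_j})\le C\sum_{\text{top}}\nu(h\one_{Q_j})^\theta\nu(Q_j)^{1-\theta}\le C\gamma^\theta s .
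\]
This proves \eqref{eq:decay}.

\emph{Step 2. Unbounded integrands.} Let $h\ge0$. By Chebyshev's inequality, \eqref{eq:decay} and $(n+2)\theta>1$,
\begin{equation}\label{eq:unb}
\m(h)=\m(h\wedge1)+\int_1^\infty\m(h>u)\,du\le\varphi([h])+\int_1^\infty\varphi(u^{-n-2}[h])\,du\le C\varphi([h]).
\end{equation}
Now let $|h|\le1$ vanish outside a bounded time interval. Lemma \ref{lem:basic}(iv) gives $[(\cT h)^2]\le C\nu(h^2)$. By the Cauchy--Schwarz inequality and \eqref{eq:unb},
\begin{equation}\label{eq:cs}
|\m(h)-\hat\m(h)|\le C\,\m(\e^2)^{1/2}\varphi(\nu(h^2))^{1/2}.
\end{equation}

\emph{Step 3. Proof of \eqref{eq:up} and \eqref{eq:quad}.} By monotone convergence, the supremum defining $\varphi$ may be restricted to functions that vanish outside a bounded time interval. We first check that it is finite. The top cubes meeting $D$ have finite total $\nu$-measure, so Lemma \ref{lem:basic}(i)--(ii) and H\"older's inequality give $\m(\one_Dh)\le C_\beta\nu(h^{n+1})^\theta$ for $h\ge0$. Applying this to $\cT h$ in Lemma \ref{lem:basic}(iv) yields $\varphi(s)\le Cs+C_\beta s^\theta<\infty$.

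Next, \eqref{eq:cs} and Lemma \ref{lem:basic}(iii) give $\varphi(s)\le Cs+C\m(\e^2)^{1/2}\varphi(s)^{1/2}$. Hence $\varphi(s)\le C(s+\m(\e^2))$. Applying this at $s/\gamma$ and using \eqref{eq:decay}, we get
\[
\varphi(s)\le C\gamma^{\theta-1}s+C\gamma^\theta\m(\e^2).
\]
As $\e$ is bounded, $\m(\e^2)\le C\varphi(\delta)$. Taking $s=\delta$ and $\gamma$ a small constant, we conclude that $\m(\e^2)\le C\delta$. Choosing $\gamma^\theta=\epsilon/C$ then gives
\begin{equation}\label{eq:phi}
\varphi(s)\le\epsilon\delta+C\epsilon^{-n}s .
\end{equation}
Now \eqref{eq:up} follows from \eqref{eq:unb}. The right side of \eqref{eq:cs} is at most $\epsilon\delta/2+C\epsilon^{-1}\varphi(\nu(h^2))$, so \eqref{eq:quad} follows from \eqref{eq:phi} with $\epsilon^2/C$ in place of $\epsilon$.

\emph{Step 4. Proof of \eqref{eq:low}.} Let $E'$ be a set that is bounded in time. By \eqref{eq:cs} and \eqref{eq:phi}, $C^{-1}\nu(E')\le\m(E')+C\delta^{1/2}(\nu(E')+\delta)^{1/2}$. Therefore
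\begin{equation}\label{eq:crude}
\nu(E')\le C(\m(E')+\delta).
\end{equation}
Given $E\subset D$ and $\gamma\in(0,1)$, let $Q_j$ be the maximal dyadic cubes with $|E\cap Q_j|>\gamma|Q_j|$. They cover $E$ up to a null set. Lemma \ref{lem:basic}(i) gives
\[
\sum_j\m(Q_j^-)\le C\gamma^{-N}\m(E).
\]
A top cube satisfies $\nu(Q_j)\le C\m(Q_j^-)$. Every other cube satisfies $\nu(E\cap Q_j)\le C\gamma\nu(Q_j)$, by maximality. Put $E'=\bigcup_jQ_j^-$. Each $Q_j$ lies in $\Omega(\one_{E'},1/C)$, so $\sum_j\nu(Q_j)\le C\nu(E')$ by \eqref{eq:max}. With \eqref{eq:crude},
\[
\nu(E)\le C\gamma^{-N}\m(E)+C\gamma(\m(E')+\delta)\le C\gamma^{-N}\m(E)+C\gamma\delta .
\]
Take $\gamma=\epsilon/C$ and integrate over the level sets of $h$.
\end{proof}

Write $\m^\mu=\m_{\cL^\mu}$. We measure the error of a policy by
\[
Y(\mu)=\m^\mu(-\hat q(\mu)).
\]
We have $\e_{\cL^\mu}\le C|\mu-\hat\mu|$. Applying \eqref{eq:low} to a multiple of $|\mu-\hat\mu|^2$ with a small $\epsilon$, and then Assumption \ref{ass:eq}, gives
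\begin{equation}\label{eq:coer}
\delta_{\cL^\mu}\le C\nu(|\mu-\hat\mu|^2)\le C\m^\mu(|\mu-\hat\mu|^2)\le CY(\mu).
\end{equation}

\section{Improving the Policy via the Actor Step}\label{sec:actor}
We now study one actor step taken under a wrong correction. The correction has a bounded part $\bar c$ and a positive semidefinite part $\Theta$ of arbitrary size. The second part is needed only for the unclipped mean--variance scheme.

\begin{proposition}\label{prop:actor}
There is a constant $C_1\ge1$ with the following property. Let $M\ge1$, $\kappa\in(0,1]$ and $c=\bar c+(0,0,\Theta)$, where $\bar c,\Theta\in\cH$, $|\bar c-\hat c|\le M$ and $\Theta$ is positive semidefinite. Let $\mu,\mu^+\in\bA$ and $q=q^{\mu,c}$. Suppose that, for a Borel function $\zeta\ge0$,
\[
q(\mu^+)\ge\kappa\big(1\wedge\max_{a\in\cA}q(\cdot,a)\big)-\zeta\qquad\text{on }D.
\]
Put $p(z,a)=\frac12\Sigma(z,a):\Theta(z)$ and
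\[
Y=Y(\mu),\quad Y^+=Y(\mu^+),\quad S=\m^\mu(p(\mu)),\quad S^+=\m^{\mu^+}(p(\mu^+)),\quad Z=\nu(|\bar c-\hat c|^2).
\]
Then for $0<\alpha\le\kappa/C_1$, with $A=C(M/\alpha)^N$,
\begin{equation}\label{eq:step}
\big(1-\tfrac{5\alpha}8\big)Y^++S^+\le\big(1-\tfrac{7\alpha}8\big)Y+(1+C_1\alpha)S+A\big(Z+[\zeta]\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell=\tilde r^{\bar c}-\tilde r^{\hat c}$, $\bar q=q^{\mu,\bar c}$, $U=V^{\mu,c}-\hat V$ and $\bar U=V^{\mu,\bar c}-\hat V$. Both $U$ and $\bar U$ vanish at time $T$, and
\begin{equation}\label{eq:split}
q=\cL^aU+\hat q+\ell-p,\qquad\bar q=\cL^a\bar U+\hat q+\ell .
\end{equation}
Let $I=\max(q(\hat\mu),0)$ and $\bar I=\max(\bar q(\hat\mu),0)$. Since $q(\mu)=0$, we have $I\le\max_aq(\cdot,a)$.

\emph{Step 1. The error in the correction acts at second order.} Suppose that $\cL\in\mathbb L$ and the functions $\ell'$ and $0\le\upsilon\le C$ on $D$ satisfy
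\[
\e_{\cL}\le C\upsilon,\qquad|\ell'-\ell(\hat\mu)|\le C|\bar c-\hat c|\,\upsilon .
\]
We claim that, for $\epsilon\in(0,1]$,
\begin{equation}\label{eq:pert}
|\m_{\cL}(\ell')-\hat\m(\ell(\hat\mu))|\le\epsilon\,\nu(\upsilon^2)+C(M/\epsilon)^NZ .
\end{equation}
Indeed, $\delta_{\cL}\le C\nu(\upsilon^2)$ and $|\ell(\hat\mu)|\le C|\bar c-\hat c|$. So \eqref{eq:quad}, applied to $\ell(\hat\mu)/(CM)$, bounds $(\m_{\cL}-\hat\m)(\ell(\hat\mu))$ as required. The remaining term is at most $\epsilon'\m_{\cL}(\upsilon^2)+(C/\epsilon')\m_{\cL}(|\bar c-\hat c|^2)$. By \eqref{eq:up}, $\m_{\cL}(\upsilon^2)\le C\nu(\upsilon^2)$ and
\[
\m_{\cL}(|\bar c-\hat c|^2)\le(\epsilon')^2\delta_{\cL}+C(\epsilon')^{-2N}M^{2n+2}Z .
\]
Taking $\epsilon'=\epsilon/C$ proves \eqref{eq:pert}. In particular, \eqref{eq:pert} applies to $\cL=\cL^\mu$, $\ell'=\ell(\mu)$ and $\upsilon=|\mu-\hat\mu|$, and then $\nu(\upsilon^2)\le CY$. The same holds for $\mu^+$.

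\emph{Step 2. The gain of the step.} By \eqref{eq:inv}, \eqref{eq:split} and $q(\mu)=0$,
\[
\m^{\mu^+}(q(\mu^+))=Y+S-Y^+-S^++\m^{\mu^+}(\ell(\mu^+))-\m^\mu(\ell(\mu)).
\]
Use \eqref{eq:pert} for the last two terms, and \eqref{eq:up} and \eqref{eq:coer} for $\m^{\mu^+}(\zeta)$. This gives
\begin{equation}\label{eq:gain}
\kappa\,\m^{\mu^+}(1\wedge I)\le Y+S-Y^+-S^++\tfrac\alpha8(Y+Y^+)+C(M/\alpha)^N(Z+[\zeta]).
\end{equation}

\emph{Step 3. The truncated advantage dominates the error.} We compare $\mu$ with a diffusion that follows $\mu$ where $\bar I$ is large and $\hat\mu$ where it is small. Put
\[
\chi=\frac{\bar I}{1+\bar I},\qquad\cL'=\chi\cL^\mu+(1-\chi)\hat\cL\in\mathbb L,\qquad\ell'=\chi\ell(\mu)+(1-\chi)\ell(\hat\mu).
\]
Since $\bar q(\mu)=0$ and $\hat q(\hat\mu)=0$, \eqref{eq:split} gives
\[
\cL'\bar U+\chi\hat q(\mu)+\ell'=(1-\chi)\bar q(\hat\mu)\le\chi .
\]
By \eqref{eq:inv}, $\m_{\cL'}(\cL'\bar U)=\m^\mu(\cL^\mu\bar U)=Y-\m^\mu(\ell(\mu))$. As $\hat q$ is bounded, it follows that
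\[
Y\le C\m_{\cL'}(\chi)+\m^\mu(\ell(\mu))-\m_{\cL'}(\ell').
\]
We have $\e_{\cL'}\le C\chi$, so \eqref{eq:up} gives $\m_{\cL'}(\chi)\le C\nu(\chi)$. Apply \eqref{eq:pert} to $\cL'$ with $\upsilon=\chi$, and to $\cL^\mu$ with a small constant $\epsilon$. Since $\chi\le1\wedge\bar I$, we obtain
\begin{equation}\label{eq:dom}
Y\le C\nu(1\wedge\bar I)+CM^NZ .
\end{equation}

\emph{Step 4. The unbounded part.} Let $U_0=\bar U-U$, so that $\bar q-q=\cL^aU_0+p$. Then $\cL^\mu U_0+p(\mu)=0$ and $\bar I\le I+I_0$, where $I_0=\max(\hat\cL U_0+p(\hat\mu),0)$. To estimate $I_0$ we perturb the operator in a direction chosen from the solution, a device of Lin \cite{Lin}. For $j\ge1$, put
\[
\chi_j=(2\Lambda^2)^{-1}(1\wedge jI_0),\qquad\cL''=(1+\chi_j)\cL^\mu-\chi_j\hat\cL .
\]
Then $\cL''\in\mathbb L$ and $\delta_{\cL''}\le4\delta_{\cL^\mu}\le CY$. If $\Sigma''$ is the diffusion matrix of $\cL''$, then
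\[
\cL''U_0+\tfrac12\Sigma'':\Theta=-\chi_jI_0,\qquad\Sigma'':\Theta\ge0 .
\]
By \eqref{eq:inv}, $\m_{\cL''}(\chi_jI_0)\le-\m^\mu(\cL^\mu U_0)=S$. Apply \eqref{eq:low} for $\cL''$ to $h=(1\wedge jI_0)(1\wedge I_0)$ and let $j\to\infty$. This yields $\nu(1\wedge I_0)\le\epsilon Y+C\epsilon^{-N}S$. Choosing $\epsilon$ small and using \eqref{eq:dom}, we get
\[
Y\le C\nu(1\wedge I)+CS+CM^NZ .
\]

\emph{Step 5. Conclusion.} Apply \eqref{eq:low} for $\cL^{\mu^+}$ to $h=1\wedge I$, and use \eqref{eq:coer}. There is a constant $C_1$, independent of $M$ and $\kappa$, such that
\[
Y\le C_1\m^{\mu^+}(1\wedge I)+\tfrac12Y^++C_1S+CM^NZ .
\]
Multiply by $\alpha\le\kappa/C_1$ and insert \eqref{eq:gain}. This is \eqref{eq:step}.
\end{proof}

\section{Controlling the Auxiliary Functions via Energy Estimates}\label{sec:critic}
The correction \eqref{eq:c} contains at most one derivative in $x$, even when the diffusion is controlled. This feature of the two-stage formulation lets us estimate it by It\^o's formula alone.

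\begin{proposition}\label{prop:critic}
For every $\mu\in\bA$ there is a function $\Delta_\mu\ge0$ on $D$ such that
\begin{equation}\label{eq:critic}
|c[\mu]-\hat c|\le C(\Delta_\mu+\Delta_\mu^2),\qquad
\m^\mu(\Delta_\mu^2)+\nu(1\wedge\Delta_\mu^2)\le C\beta^{-\vartheta}Y(\mu).
\end{equation}
Moreover,
\begin{equation}\label{eq:value}
\|J(\cdot;\mu)-\hat V\|_\infty^{n+1}\le C\big\||\mu-\hat\mu|^2\big\|_* .
\end{equation}
\end{proposition}

\begin{proof}
In this proof $\cP$ and $\m$ refer to $\cL^\mu$. Put $\e=|\mu-\hat\mu|$, $P=\one_D\cP\e$ and $Y=Y(\mu)$. Let $v^{s,y}(t,x)$ be the vector made of $g^\mu-\hat g$ and of the derivatives of $f^\mu-\hat f$ in $(s,y)$ of orders $1,\dots,n+2$. Subtract the equations for $\mu$ and $\hat\mu$, keeping $\cL^\mu$ on the difference. Only derivatives of $\hat f$ and $\hat g$ then appear on the right side, so
\[
|\cL^\mu v^{s,y}|\le C\e,\qquad v^{s,y}(T,\cdot)=0,\qquad|v^{s,y}|\le CP,
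\]
uniformly in $(s,y)$. Define
\[
\Psi(t,x)=\int_D|v^{s,y}(t,x)|^2\exp(-\langle x-y\rangle)\,ds\,dy,\qquad
\Gamma(t,x)=\int_D|\partial_xv^{s,y}(t,x)|^2\exp(-\langle x-y\rangle)\,ds\,dy,
\]
and $\Delta_\mu^2=P^2+\Gamma$. Sobolev's embedding in the variables $(s,y)$, on $[0,T]\times\{|y-x|<1\}$, gives $|\partial_{xy}(f^\mu-\hat f)(t,x,t,x)|^2\le C\Gamma(t,x)$. Also $|\partial_x(g^\mu-\hat g)|^2\le C\Gamma$. The first bound in \eqref{eq:critic} now follows from \eqref{eq:c} and Assumption \ref{ass:data}(iii).

The first two derivatives of $\exp(-\langle\cdot\rangle)$ are bounded by a multiple of the function itself. The product rule, ellipticity and Young's inequality therefore give
\[
\cL^\mu\Psi\ge(2\Lambda)^{-1}\Gamma-C(P^2+P\e).
\]
Since $\Psi\ge0$ and $\Psi(T,\cdot)=0$, It\^o's formula gives $\cP(\cL^\mu\Psi)\le0$ on $\R^{1+n}$. Hence
\begin{equation}\label{eq:energy}
\cP(\Delta_\mu^2)\le C\,\cP(P^2+P\e).
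\end{equation}
By the Cauchy--Schwarz inequality, $P^2\le T\cP(\e^2)$. As $P$ is bounded,
\[
[P^2]\le C\nu(\cP(\e^2))=C\beta^{-1}\m(\e^2)\le C\beta^{-1}Y .
\]
Now \eqref{eq:up} with $\epsilon=\beta^{-1/(N+1)}$ gives $\m(P^2)\le C\beta^{-1/(N+1)}Y$. By \eqref{eq:energy} and \eqref{eq:coer},
\[
\m(\Delta_\mu^2)\le C\m(P^2)+C\m(P^2)^{1/2}Y^{1/2}\le C\beta^{-\vartheta}Y .
\]
Applying \eqref{eq:low} with $\epsilon=\beta^{-\vartheta/(N+1)}$ bounds $\nu(1\wedge\Delta_\mu^2)$ in the same way, with a smaller $\vartheta$.

Finally, $|\cL^\mu(J(\cdot;\mu)-\hat V)|\le C(\e+|c[\mu]-\hat c|)$. With \eqref{eq:energy}, this gives
\[
|J(\cdot;\mu)-\hat V|\le C\cP(\e+\Delta_\mu+\Delta_\mu^2)\le C\|P\|_\infty .
\]
Partition $\R^{1+n}$ into unit cubes. The expected number of them visited during $[0,T]$ is at most $C$. So (F1) and the strong Markov property give $\|P\|_\infty\le C\|\e^{n+1}\|_*^\theta\le C\|\e^2\|_*^\theta$.
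\end{proof}

\section{Global Convergence of the DPG-FPI Scheme}\label{sec:main}
Let $\Pi_K$ be the Euclidean projection onto the closed ball of radius $K$ about the origin, with $\Pi_\infty$ the identity. Fix $\kappa,\tau\in(0,1]$. We consider sequences $(\mu_k,c_k)\in\bA\times\cH$ that satisfy the following two conditions, where $q_k=q^{\mu_k,c_k}$.

\medskip\noindent(I) \textbf{Actor step.} For a Borel error $\zeta_k\ge0$,
\begin{equation}\label{eq:A}
q_k(\mu_{k+1})\ge\kappa\big(1\wedge\max_{a\in\cA}q_k(\cdot,a)\big)-\zeta_k .
\end{equation}
(II) \textbf{Critic step.} For an error $\xi_k\in\cH$,
\begin{equation}\label{eq:C}
c_{k+1}=(1-\tau)c_k+\tau\big(\Pi_{K_k}c[\mu_{k+1}]+\xi_k\big).
\end{equation}
The parameter $\tau$ plays the role of the soft target update in \cite{GHY}. The error $\zeta_k$ accounts for both the estimation of $q_k$ and the approximation of the policy. Put
\[
\mathcal E_k=\big\|\zeta_k+\zeta_k^{n+2}+|\xi_k|^2\big\|_* .
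\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:eq} hold, and let $M\ge1$. Suppose that $(\mu_k,c_k)$ satisfies \eqref{eq:A}--\eqref{eq:C} with $|c_0|\le M$ and $|\xi_k|\le M$. Assume one of the following:
\begin{itemize}
\item[(a)] $\|\hat c\|_\infty\le K_k\le M$ for all $k$;
\item[(b)] $K_k=\infty$ for all $k$, the functions $r,F,G$ do not depend on $y$, and $G$ is convex.
\end{itemize}
Then, for every initial policy $\mu_0\in\bA$ and every $k\ge0$,
\begin{equation}\label{eq:main}
\big\||\mu_k-\hat\mu|^2\big\|_*+\|J(\cdot;\mu_k)-\hat V\|_\infty^{n+1}\le B\Big(\rho^k+\sum_{j<k}\rho^{k-1-j}\mathcal E_j\Big),
\end{equation}
where
\[
\rho=1-\frac{\kappa\wedge\tau}{C},\qquad B=\exp\Big(C\Big(\frac M{\kappa\wedge\tau}\Big)^N\Big).
\]
\end{theorem}

\begin{proof}
We first split the critic target as $\Pi_{K_k}c[\mu_{k+1}]=\bar c'_k+(0,0,\Theta'_k)$. In case (a), take $\Theta_k'=0$. In case (b), we have $|c^0[\mu]|\le C$ and $c^1[\mu]=0$, and $c^2[\mu]$ is positive semidefinite. With $K_*=1+\|\hat c\|_\infty$, take
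\[
\Theta'_k=c^2[\mu_{k+1}]-\Pi_{K_*}c^2[\mu_{k+1}].
\]
This is a nonnegative multiple of $c^2[\mu_{k+1}]$, of norm at most $\max(|c[\mu_{k+1}]-\hat c|-1,0)$. The projections are nonexpansive and fix the equilibrium values. So in both cases \eqref{eq:critic} gives
\begin{equation}\label{eq:targets}
|\bar c_k'-\hat c|^2\le CM^2\big(1\wedge\Delta_{\mu_{k+1}}^2\big),\qquad|\Theta_k'|\le C\Delta^2_{\mu_{k+1}} .
\end{equation}
Set $\bar c_0=c_0$, $\Theta_0=0$ and
\[
\bar c_{k+1}=(1-\tau)\bar c_k+\tau(\bar c_k'+\xi_k),\qquad\Theta_{k+1}=(1-\tau)\Theta_k+\tau\Theta_k' .
\]
Then $c_k=\bar c_k+(0,0,\Theta_k)$, $|\bar c_k-\hat c|\le CM$, and $\Theta_k$ is positive semidefinite.

Apply Proposition \ref{prop:actor} at step $k$, with $CM$ in place of $M$ and $\alpha=(\kappa\wedge\tau)/(2C_1)$. Denote its quantities by $Y_k,Y_{k+1},S_k,S_k^+,Z_k$. Convexity, \eqref{eq:targets} and \eqref{eq:critic} give
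\begin{align*}
Z_{k+1}&\le(1-\tau)Z_k+C\tau M^2\beta^{-\vartheta}Y_{k+1}+2\tau\nu(|\xi_k|^2),\\
S_{k+1}&\le(1-\tau)S_k^++C\beta^{-\vartheta}Y_{k+1}.
\end{align*}
Consider the Lyapunov function
\[
\Phi_k=\big(1-\tfrac{3\alpha}4\big)Y_k+(1+\tau)S_k+\frac{2A}\tau Z_k .
\]
The last two inequalities imply
\[
\Phi_{k+1}\le\big(1-\tfrac{3\alpha}4+CAM^2\beta^{-\vartheta}\big)Y_{k+1}+S_k^++\frac{2A}\tau(1-\tau)Z_k+4A\nu(|\xi_k|^2).
\]
Neither $\alpha$ nor $A$ depends on $\beta$. We may therefore fix $\beta\le C(M/\alpha)^N$ such that $CAM^2\beta^{-\vartheta}\le\alpha/8$. Then \eqref{eq:step} yields
\[
\Phi_{k+1}\le\big(1-\tfrac{7\alpha}8\big)Y_k+\big(1+\tfrac\tau2\big)S_k+\frac{2A}\tau\big(1-\tfrac\tau2\big)Z_k+4A\big([\zeta_k]+\nu(|\xi_k|^2)\big).
\]
The ratios of the first three coefficients to those in $\Phi_k$ are at most $1-\alpha/8$, $1-\tau/4$ and $1-\tau/2$. Also, $\nu(h)\le C\exp(\beta T)\|h\|_*$ for $h\ge0$ on $D$. With $\rho=1-\alpha/8$, we conclude that
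\[
\Phi_{k+1}\le\rho\,\Phi_k+CA\exp(\beta T)\,\mathcal E_k,\qquad\Phi_0\le CAM^2\tau^{-1}\exp(\beta T).
\]
By \eqref{eq:coer}, the integral of $|\mu_k-\hat\mu|^2$ over $[0,T]\times\{|x-x_0|<1\}$ is at most $C\Phi_k$. Iterating, taking the supremum over $x_0$ and using \eqref{eq:value} proves \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:greedy}
For general coefficients, \eqref{eq:A} can always be met with $\kappa=1$ and $\|\zeta_k+\zeta_k^{n+2}\|_*$ arbitrarily small. Indeed, $q_k$ is bounded and uniformly continuous. It suffices to maximize $q_k$ at the nodes of a fine grid, extend the maximizers as a piecewise constant function, and mollify at a much finer scale. Note also that any classical equilibrium $\mu$ gives a constant, error-free sequence $(\mu,c[\mu])$ for large $K_k=M$. Hence $\hat\mu$ is the only classical equilibrium.
\end{remark}

For gradient steps we need the advantage rate to be concave in the action.

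\begin{assumption}\label{ass:concave}
The coefficients $b$ and $\Sigma$ are affine in $a$. The function $a\mapsto r(z,z,a)$ is $\lambda_0$-strongly concave, and its gradient is $L$-Lipschitz in $a$ and uniformly H\"older in $z$, where $0<\lambda_0\le L$.
\end{assumption}

\begin{corollary}\label{cor:dpg}
Let Assumptions \ref{ass:data} and \ref{ass:concave} hold, and suppose that a classical equilibrium $\hat\mu$ exists. Run \eqref{eq:basic} from any $(\mu_0,c_0)\in\bA\times\cH$, with $0<\eta\le1/L$, $0<\tau\le1$ and $K_k=\log(k+2)$. Then
\[
\limsup_{k\to\infty}\big\||\mu_k-\hat\mu|^2\big\|_*^{1/k}\le1-\frac{\eta\lambda_0\wedge\tau}{C}<1,
\]
and $J(\cdot;\mu_k)\to\hat V$ uniformly at a geometric rate. If $r,F,G$ do not depend on $y$ and $G$ is convex, the same holds without clipping.
\end{corollary}

\begin{proof}
Every $q^{\mu,c}(z,\cdot)$ differs from $r(z,z,\cdot)$ by an affine function. Hence Assumption \ref{ass:eq} holds with $\lambda=\lambda_0/2$. The iterates stay in $\bA\times\cH$, because the projections are Lipschitz.

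We check \eqref{eq:A} by the usual argument for proximal gradient steps (cf.\ \cite{KNS}). Fix $z$ and put $\kappa=\eta\lambda_0\le1$. The point $\mu_{k+1}(z)$ maximizes
\[
\psi(a)=\partial_aq_k(z,\mu_k)\cdot(a-\mu_k)-|a-\mu_k|^2/(2\eta)
\]
over $\cA$. Since $q_k(\mu_k)=0$ and $\eta\le1/L$, we have $\psi\le q_k(z,\cdot)$. For every $a\in\cA$, strong concavity gives
\[
q_k(z,\mu_{k+1})\ge\psi\big(\mu_k+\kappa(a-\mu_k)\big)=\kappa\Big(\partial_aq_k(z,\mu_k)\cdot(a-\mu_k)-\frac{\lambda_0}2|a-\mu_k|^2\Big)\ge\kappa\,q_k(z,a).
\]
Thus \eqref{eq:A} holds with $\zeta_k=0$, and the last assertion is case (b) of Theorem \ref{thm:main}.

For the clipped scheme, choose $k_0$ with $K_{k_0}\ge\|\hat c\|_\infty$. The bound \eqref{eq:main} at a given step uses only the preceding steps. We may thus apply case (a) to the steps $k_0,\dots,k$ with $M=1+\|c_{k_0}\|_\infty+K_k$. Then $B=\exp(o(k))$, while $\rho$ does not depend on $M$.
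\end{proof}

The next example shows that \eqref{eq:A} cannot be replaced by the requirement that the policy class contain the equilibrium. The parametric update is not the gradient of an objective maximized at $\hat\mu$; see \cite{NT} for a related effect in discounted problems.

\begin{example}\label{ex:param}
Let $n=T=1$, $\cA=[-1,1]$, $dX=a\,dt+dW$, $r=-a^2/2$, $F(s,y,x)=-8\cos(x-y)$ and $G=0$. Consider the constant policies $\mu_\phi\equiv\phi\in[-1,1]$. With $u=1-t$,
\[
f^{\mu_\phi}=-\tfrac12\phi^2u-8\exp(-u/2)\cos(x-y+\phi u),\qquad
\partial_aq^{\mu_\phi,c[\mu_\phi]}=8\exp(-u/2)\sin(\phi u)-a .
\]
Thus $\hat\mu\equiv0$ is a classical equilibrium, and Corollary \ref{cor:dpg} applies. With an exact critic, however, the parametric DPG direction of \cite[Theorem 3.1]{GHY} is odd in $\phi$ and equals
\[
\int_0^1\big(8\exp(-u/2)\sin(\phi u)-\phi\big)\,du\ge\big(4\exp(-1/2)\sin1-1\big)\phi\ge\phi,\qquad0\le\phi\le1 .
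\]
For every step size and every starting point $\phi\ne0$, the projected parametric iteration reaches $1$ or $-1$ and stays there. Neither policy is an equilibrium.
\end{example}

\section{Financial Applications}\label{sec:app}
We verify Assumption \ref{ass:eq} in nondegenerate models with the two sources of time inconsistency tested in \cite{GHY}. Neither model needs clipping.

\subsection{Mean--Variance Management with Stochastic Factors}
Let $x=(x',x'')\in\R^{n_1}\times\R^{n_2}$, where $x'$ lists the discounted values of $n_1$ accounts and $x''$ lists market factors. Suppose that
\[
dX'=b_1(X'')a\,dt+\sigma_1(X'',a)\,dW+\sigma_0\,dW^0,\qquad dX''=b_2(X'')\,dt+\sigma_2(X'')\,dW .
\]
Here $\sigma_0>0$, and the independent Brownian motion $W^0$ represents unhedgeable cash flows. The coefficients are bounded and Lipschitz for $a\in\cA$, and $\sigma_2\sigma_2^\top$ is uniformly positive definite. The matrix $\sigma_1$ is linear in $a$, with $|\sigma_1(x'',a)|\ge\epsilon_0|a|$ on $\R^d$ for some $\epsilon_0>0$. The criterion is
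\[
J=\sum_{i=1}^{n_1}\Big(\E_{t,x}[X'_{i,T}]-\frac\gamma2\operatorname{Var}_{t,x}(X'_{i,T})\Big),\qquad\gamma>0 .
\]
This corresponds to $r=0$, $F=\sum_ix_i'-\frac\gamma2|x'|^2$ and the convex function $G=\frac\gamma2|w'|^2$. Assumption \ref{ass:data} holds.

\begin{proposition}
Assumption \ref{ass:eq} holds in this model for every $T$. Hence the unclipped scheme with an exact critic and the nearly greedy steps of Remark \ref{rem:greedy}, with geometrically decaying errors, converges geometrically from every $\mu_0\in\bA$.
\end{proposition}

\begin{proof}
For $\pi\in\R^{n_1\times n_2}$, let $a^*(x'',\pi)$ maximize the uniformly strongly concave function
\[
H(x'',\pi,a)=\sum_i(b_1(x'')a)_i-\frac\gamma2|\sigma_1(x'',a)+\pi\sigma_2(x'')|^2
\]
over $\cA$. The maximizer is globally Lipschitz in $\pi$, and Lipschitz in $x''$ for bounded $\pi$. Consider the semilinear system for $\psi=\psi(t,x'')\in\R^{n_1}$,
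\[
\partial_t\psi+b_2\cdot\partial_{x''}\psi+\tfrac12\sigma_2\sigma_2^\top:\partial_{x''x''}\psi+b_1\,a^*(x'',\partial_{x''}\psi)=0,\qquad\psi(T,\cdot)=0 .
\]
Its nonlinearity is bounded and globally Lipschitz in the gradient. Picard iteration gives a solution with a bounded H\"older gradient, and Schauder theory gives $\psi\in\cH^2$. Let $\hat\mu=a^*(x'',\partial_{x''}\psi)\in\bA$. The account components of $\hat g$ are $x'+\psi$, and $\hat V-\sum_ix_i'$ does not depend on $x'$. Therefore $\hat q(z,a)$ equals $H(x'',\partial_{x''}\psi,a)$ up to a term independent of $a$. Strong concavity gives Assumption \ref{ass:eq}, and Theorem \ref{thm:main}(b) applies.
\end{proof}

\subsection{Volatility Control under Non-exponential Discounting}
Let $G=0$, $r=\mathsf D(t-s)r_0(t,x,a)$ and $F=\mathsf D(T-s)F_0(x)$. The discount function $\mathsf D$ is smooth on $\R$, with $\mathsf D(0)=1$. Suppose that $b,\Sigma,r_0,F_0$ have $C_b^\infty$ extensions to neighborhoods of their domains, that $\Sigma$ is uniformly elliptic, and that Assumption \ref{ass:concave} holds. Under these conditions, \cite[Theorem 2.1 and Remark 2.2]{LMW} provides a Lipschitz classical equilibrium on every horizon. Corollary \ref{cor:dpg} then gives the following.

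\begin{proposition}
In this model, the scheme \eqref{eq:basic} without clipping converges geometrically to the equilibrium for every dimension, horizon, initial pair $(\mu_0,c_0)\in\bA\times\cH$, step size $\eta\in(0,1/L]$ and update parameter $\tau\in(0,1]$.
\end{proposition}

We do not know whether clipping can also be dropped when the reward depends on the initial state. In that case the unbounded part of the correction has no sign, and Step 4 in the proof of Proposition \ref{prop:actor} does not apply.

\end{document}
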